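# On the Optimal Approximation Factor for Privately Learning Unbounded High-Dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa_d$ be the best approximation factor with which a $d$-dimensional Gaussian can be fitted to an arbitrary distribution in total variation distance, without privacy and with any finite number of samples. For $d\ge2$ and every constant $\gamma>0$, we attain the factor $\kappa_d+\gamma$, with additive error $\alpha$, under $(\varepsilon,\delta)$-differential privacy using $O(d^2/\alpha^2+d^2/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon)$ samples. The bound hides no logarithms and assumes nothing about the parameters or the amount of misspecification. We also prove that $1+2/\sqrt3\le\kappa_d\le3-c$ for a universal constant $c>0$. The private learner therefore beats the classical factor 3 of the non-private minimum distance estimate.

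## 1 Introduction

When data are only roughly Gaussian, how well can a Gaussian be fitted to them, and does protecting the data make the fit worse?

Let $\mathrm{OPT}$ be the total variation distance from the data distribution $P$ to the class of Gaussians. A proper $C$-agnostic learner outputs a Gaussian within distance $C\cdot\mathrm{OPT}+\alpha$ of $P$. More samples reduce $\alpha$, but they do not reduce $C$.

Aden-Ali, Ashtiani and Kamath [AAK21] gave the first differentially private learner of this kind for Gaussians with unrestricted mean and covariance. It uses
$$\widetilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right)$$
samples, has factor $C=198$, and requires $\mathrm{OPT}$ to be below a small constant. Running their private minimum distance estimate on a fine cover around a coarse estimate lowers the factor to 3, still with logarithmic losses.

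Generic methods stop there. Bousquet, Kane and Moran [BKM19] showed that no factor below 3 is achievable by proper learners for all classes, even without privacy. Their result does not say what is achievable for Gaussians, or at what cost.

### 1.1 Results and Techniques

Let $\kappa_d$ be the infimum of the factors achieved by proper learners for $d$-dimensional Gaussians, private or not, with any finite sample complexity. Our main result is that one algorithm comes arbitrarily close to this factor, is private, and has the optimal order of sample complexity.

**Theorem 1.1** (Informal version of Theorem 5.3). *Let $d\ge2$ and let $\gamma>0$ be a constant. There is an $(\varepsilon,\delta)$-differentially private algorithm that takes*
$$O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right)$$
*samples from any distribution $P$ and outputs a Gaussian $\widehat H$ with $\mathrm{TV}(P,\widehat H)\le(\kappa_d+\gamma)\mathrm{OPT}+\alpha$. Moreover,*
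$$2.15<1+2/\sqrt3\le\kappa_d\le3-c$$
*for a universal constant $c>0$. When $\mathrm{OPT}$ is below a universal constant, the factor $2.9$ is achieved.*

Thus, in the regime of small $\mathrm{OPT}$ treated in [AAK21], the factor drops from 198 to 2.9 and the logarithms disappear. To our knowledge, no proper learner with factor below 3 was known for general multivariate Gaussians, even without privacy.

The same algorithm handles known covariance, where [AAK21] obtained the factor 36.

**Theorem 1.2** (Informal version of Theorem 5.4). *For Gaussians with known covariance and $d\ge2$, the optimal factor lies in $[1+2/\sqrt3,\,2.6]$. It is attained up to any constant $\gamma>0$ by an $(\varepsilon,\delta)$-differentially private learner with $O(d/\alpha^2+d/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon)$ samples.*

We do not determine the numerical value of $\kappa_d$, and the algorithm does not need to know it. As in [AAK21], the algorithm is not computationally efficient. The proof has three parts.

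1. **A formula for the optimal factor (Section 3).** Samples from a density $Q$ cannot be told apart from samples from a fine random perturbation of $Q$. We compute the error that such perturbations force on each output $H$. This turns the optimal factor into a geometric quantity, which we bound using the $L_1$ geometry of quadratic polynomials.

2. **Tests that capture the formula (Section 4).** The formula involves functionals of $P$ that cannot be estimated from samples. We replace them by lower estimates built from smoothed quantile tests. These estimates converge uniformly. They also nearly dominate the true functionals of a single surrogate density $Q$, so the Gaussian that is best for $Q$ is also good for $P$.

3. **Private selection (Section 5).** The estimates have sensitivity $O(1/n)$. We use them in the coarse-then-fine scheme of [AAK21], and count candidates shell by shell to avoid a factor $\log(1/\alpha)$.

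Several ideas are borrowed. Random perturbations underlie the lower bounds of [CDSS14, BKM19]. Finding a surrogate whose distances to the hypotheses are dominated by those of $P$, by minimax duality and threshold tests, is the approach of [BKM19] to improper learning. Controlling ramp functions of a convex hull is standard in margin theory [KP02]. Our contributions are the characterization of the best proper factor for a given class, the weighted and smoothed surrogate argument that attains it, and the bounds on $\kappa_d$.

#### 1.1.1 Comparison with Lower Bounds

By definition, no proper learner has a factor below $\kappa_d$. Each term of the sample complexity is matched by a known lower bound, already for $\mathrm{OPT}=0$. The term $d^2/\alpha^2$ is the non-private rate. Kamath, Mouzakis and Singhal [KMS22] proved $\Omega(d^2/(\alpha\varepsilon))$ for small $\delta$, stated for mean squared error. Karwa and Vadhan [KV18] proved $\Omega(\log(1/\delta)/\varepsilon)$. For known covariance, the middle term is matched up to logarithms in [KLSU19].

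#### 1.1.2 Additional Related Work

The factor 3 goes back to Yatracos [Yat85]; see [DL01]. Private hypothesis selection was introduced in [BKSW19]. The factor 3 was obtained privately in [AAK21], and in nearly linear time in [ASSW25]. Improper learners can reach the factor 2 for finite classes [BKM19, BBE+21, KST26]. Like [AAK21], we require the output to be a Gaussian.

Hopkins, Kamath, Majid and Narayanan [HKMN23] gave a polynomial-time private and robust Gaussian learner with nearly optimal sample complexity. Its error is logarithmically larger than the contamination level. Private agnostic learners for Gaussian mixtures [AAL25] and for general classes [AAB+26] need a number of samples quartic in $d$ when specialized to one Gaussian.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G_d=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d,\ \Sigma\succ0\}$ and $\mathcal G_d^L=\{\mathcal N(\mu,I):\mu\in\mathbb R^d\}$. Throughout, $\mathcal H$ is one of these two classes, and $k$ is its number of parameters, $d(d+3)/2$ or $d$ respectively. All implied constants in Sections 2–5 and the appendices are universal.

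Distributions are Borel probability measures on $\mathbb R^d$. The matching lower-case letter denotes the density of the absolutely continuous part. Thus, for $G\in\mathcal H$,
$$\mathrm{TV}(P,G)=\int(g-p)_+=1-\int\min(g,p).$$
We call an absolutely continuous distribution a *density*. We write $Pf=\int f\,dP$, and $P_n$ is the empirical distribution of the sample.

### 2.2 Distribution Learning

Let $\mathrm{OPT}=\mathrm{TV}(P,\mathcal H)=\inf_{G\in\mathcal H}\mathrm{TV}(P,G)$.

**Definition 2.1.** A *proper $C$-agnostic learner* for $\mathcal H$ takes $\alpha,\beta\in(0,1)$ and a finite number $n(\alpha,\beta)$ of samples from an arbitrary $P$. It outputs $\widehat H\in\mathcal H$ such that $\mathrm{TV}(P,\widehat H)\le C\cdot\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. The *optimal factor* $\kappa(\mathcal H)$ is the infimum of the $C$ for which such a learner exists. We write $\kappa_d=\kappa(\mathcal G_d)$.

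Let $\mathcal B(G,t)=\{H\in\mathcal H:\mathrm{TV}(G,H)\le t\}$. An *$s$-packing* is a set whose pairwise distances exceed $s$. A maximal $s$-packing of a set is an *$s$-cover*: every member of the set is within $s$ of it.

**Theorem 2.2** ([AAL23, Theorem 1.8]). *For $G=\mathcal N(\mu,\Sigma)$ and $H=\mathcal N(\mu',\Sigma')$, let*
$$\Delta=\max\{\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,\ |\Sigma^{-1/2}(\mu-\mu')|\}.$$
*If $\mathrm{TV}(G,H)<1/600$, then $\Delta/200\le\mathrm{TV}(G,H)\le\Delta/\sqrt2$.*

By continuity along the segment joining the parameters, $\Delta<1/600$ forces $\mathrm{TV}(G,H)<1/600$. Hence $\mathrm{TV}(G,H)=\Theta(\min\{1,\Delta\})$ for all pairs.

The next lemma extends the local covering bounds of [AAK21] to radii near 1. Its proof is in Appendix B.

**Lemma 2.3.** *Let $0<\zeta\le1/2$, $0<s\le t\le1-\zeta$ and $G\in\mathcal H$. Every $s$-packing in $\mathcal B(G,t)$ has at most $(t/(s\zeta))^{O(k)}$ elements.*

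### 2.3 VC Dimension and Uniform Convergence

Let $\mathcal A$ consist of the sets $\{f>0\}$ and $\{f\ge0\}$, where $f$ is a polynomial of degree at most 2 for $\mathcal G_d$, or at most 1 for $\mathcal G_d^L$. It contains $\emptyset$, $\mathbb R^d$, and every set obtained by thresholding a ratio $g/h$ with $G,H\in\mathcal H$. Both $\mathcal A$ and the class $\mathcal A_2$ of its pairwise intersections have VC dimension $O(k)$ [DL01].

Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(X_i)|$, with independent uniform signs $\sigma_i$. We use the following standard facts [DL01, BM02].

**Theorem 2.4.**

1. *Indicators of a class of VC dimension $O(k)$ have $\mathfrak R=O(\sqrt{k/n})$.*
2. *$\mathfrak R$ is subadditive under sums of classes and is unchanged by taking mixtures.*
3. *If $\psi$ is $\ell$-Lipschitz and $\psi(0)=0$, then $\mathfrak R(\psi\circ\mathcal F)\le2\ell\,\mathfrak R(\mathcal F)$.*
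4. *For a $[0,3]$-valued class, $\sup_f|P_nf-Pf|\le2\mathfrak R(\mathcal F)+O(\sqrt{\log(1/\beta)/n})$ with probability at least $1-\beta$.*

Our function classes are countable unions of families with finitely many real parameters, so the suprema below are universally measurable.

### 2.4 Differential Privacy

An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ differing in one point. Privacy parameters add under adaptive composition. We use two $(\varepsilon,0)$-DP mechanisms for scores that change by at most $\Lambda$ between neighbouring datasets; see [DR14].

- The *exponential mechanism* [MT07] picks $H$ from a finite set with probability proportional to $\exp(-\varepsilon S(H)/(2\Lambda))$.
- The *sparse vector mechanism* adds Laplace noise of scale $O(\Lambda/\varepsilon)$ to a threshold and to each of $m$ scores. It returns the first index whose noisy score is at most the noisy threshold. With probability $1-\beta$, the total noise in every comparison is $O(\Lambda\log(2m/\beta)/\varepsilon)$.

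## 3 The Optimal Factor

### 3.1 From Learners to Admissible Factors

For a distribution $Q$ and $G,H\in\mathcal H$, define
$$\mathrm{err}(Q,G,H)=1-\int\frac{\min(g,h)\min(g,q)}{g}=\mathrm{TV}(G,H)+\int(g-q)_+\min(1,h/g).\tag{1}$$
Informally, this is the error of $H$ on the worst distribution that looks like $Q$ and is as close to $G$ as $Q$ is. The first integrand is at most $\min(h,q)$, so
$$\mathrm{TV}(Q,H)\le\mathrm{err}(Q,G,H)\le\mathrm{TV}(G,H)+\mathrm{TV}(Q,G).\tag{2}$$
That integrand is 1-Lipschitz in $h$. It is also 1-Lipschitz in $g$, since as $g$ grows it equals in turn $g$, $\min(h,q)$ and $hq/g$. Therefore
$$|\mathrm{err}(Q,G,H)-\mathrm{err}(Q,G',H')|\le2\,\mathrm{TV}(G,G')+2\,\mathrm{TV}(H,H').\tag{3}$$

**Definition 3.1.** A factor $\kappa$ is *admissible at level $\eta$* if, for every density $Q$ with $\mathrm{TV}(Q,\mathcal H)\le\eta$ and every $\xi>0$, some $H\in\mathcal H$ satisfies
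$$\mathrm{err}(Q,G,H)\le\kappa\,\mathrm{TV}(Q,G)+\xi\qquad\text{for all }G\in\mathcal H.$$
It is *admissible* if this holds at every level.

At each level, the admissible factors form a closed half-line.

**Lemma 3.2.** *If $\kappa>2$ and $\mathcal H$ has a proper $\kappa$-agnostic learner, then $\kappa$ is admissible.*

*Proof.* Fix a density $Q$ and $\xi\in(0,1)$. Since $\mathrm{err}\le1$, only those $G$ with $\mathrm{TV}(Q,G)\le1/\kappa$ matter, and we may assume that there is one. They form a set of diameter at most $2/\kappa<1$, which has a finite $\xi$-cover $\mathcal R$ by Lemma 2.3. Run the learner with accuracy $\xi$ and failure probability $\beta=1/(2|\mathcal R|)$, and let $n$ be its sample size. We claim that for each $G\in\mathcal H$,
$$\Pr_{X\sim Q^n}\big[\mathrm{err}(Q,G,\widehat H)>\kappa\,\mathrm{TV}(Q,G)+2\xi\big]\le\beta.\tag{4}$$
A union bound over $\mathcal R$ and (3) then give an $H$ that satisfies Definition 3.1 with slack $(\kappa+4)\xi$. This proves the lemma, as $\xi$ is arbitrary.

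To prove (4), partition $\mathbb R^d$ into cubes of side $1/m$. Give each cube an independent uniform label in $[0,1]$, and let $U(x)$ be the label of the cube containing $x$. With $b=\min(1,q/g)$, put
$$f=g\,\mathbf 1[U\le b]+\xi^{-1}(q-g)_+\mathbf 1[U\le\xi],\qquad Z=\int f.$$
Let $P$ have density $f/Z$, or let $P=G$ if $Z=0$. Pointwise we have $\mathbb Ef=q$ and $f\le F:=g+q/\xi$. Also, for any $H\in\mathcal H$,
$$\min(f,g)=g\,\mathbf 1[U\le b],\qquad\min(f,h)\le\min(g,h)\mathbf 1[U\le b]+h\,\mathbf 1[U\le\xi].$$
So the means of $Z$, $\int\min(f,g)$ and $\int\min(f,h)$ are $1$, $1-\mathrm{TV}(Q,G)$ and at most $1-\mathrm{err}(Q,G,H)+\xi$, respectively. Each of the three has variance at most $\sum_{\text{cubes}}(\int_{\text{cube}}F)^2$, which tends to 0 as $m\to\infty$.

Call $H$ *bad* if it satisfies the inequality inside (4). For each bad $H$, the preceding paragraph shows that the event
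$$\mathcal E_H=\{Z>0,\ \mathrm{TV}(P,H)>\kappa\,\mathrm{TV}(P,G)+\xi\}$$
has probability tending to 1. On this event, $H$ is an incorrect answer for $P$. Writing $M(\cdot\mid x)$ for the learner's output distribution, we get
$$\beta\ge\int\!\!\int_{H\text{ bad}}\mathbb E\Big[\mathbf 1_{\mathcal E_H}Z^{-n}\prod_{i=1}^nf(x_i)\Big]M(dH\mid x)\,dx.$$
Fix a bad $H$ and distinct points $x_1,\dots,x_n$. For large $m$ the points lie in distinct cubes. Then $\prod_if(x_i)$ has mean $\prod_iq(x_i)$, and it is bounded uniformly in $m$. Since $\mathbf 1_{\mathcal E_H}Z^{-n}\to1$ in probability, the inner expectation has limit inferior at least $\prod_iq(x_i)$. Fatou's lemma gives (4). ∎

### 3.2 Admissible Factors for Gaussians

#### 3.2.1 Location Gaussians

We first treat the Euclidean case. The argument uses the version of Jung's theorem for unequal radii [Grü59]. See [GHP24] for Jung's theorem in robust mean estimation.

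**Lemma 3.3.** *The factor $2.6$ is admissible for $\mathcal G_d^L$.*

*Proof.* Let $r(\theta)=\mathrm{TV}(Q,\mathcal N(\theta,I))$. Only those $\theta$ with $r(\theta)<1/2.6$ matter. For these, let $R(\theta)=\Phi^{-1}(1/2+r(\theta))\in[0,1.2)$, where $\Phi$ is the standard normal distribution function. The triangle inequality and the concavity of $\Phi$ on $[0,\infty)$ give
$$2\Phi(|\theta-\theta'|/2)-1\le r(\theta)+r(\theta')\le2\Phi\big((R(\theta)+R(\theta'))/2\big)-1.$$
Hence $|\theta-\theta'|\le R(\theta)+R(\theta')$.

Given finitely many such $\theta_i$ with radii $R_i$, let $z$ minimize $\max_i(|z-\theta_i|^2-2R_i^2)$. Then $z=\sum_i\lambda_i\theta_i$ for a probability vector $\lambda$ supported on the maximizing indices, and
$$\sum_i\lambda_i|z-\theta_i|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j|\theta_i-\theta_j|^2\le2\sum_i\lambda_iR_i^2.$$
So the minimum is nonpositive. By compactness, one $z$ satisfies $|z-\theta|\le\sqrt2R(\theta)$ for all the relevant $\theta$.

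The ratio
$$\frac{2\Phi(R/\sqrt2)-1}{\Phi(R)-1/2}=\frac{\sqrt2\int_0^Re^{-x^2/4}dx}{\int_0^Re^{-x^2/2}dx}$$
increases with $R$ and is below $1.6$ at $R=1.2$. Thus $\mathrm{TV}(\mathcal N(\theta,I),\mathcal N(z,I))\le1.6\,r(\theta)$, and (2) finishes the proof. ∎

#### 3.2.2 General Gaussians

With unknown covariance the geometry is not Euclidean, even locally. Let $\varphi$ be the density of $\mathcal N(0,I)$. For the rest of this section, $\|\cdot\|_p$ and unsubscripted expectations refer to $\varphi$. Let $V$ be the space of polynomials
$$v(x)=\mu^Tx+\tfrac12(x^TBx-\operatorname{tr}B),\qquad B=B^T.$$
They satisfy $\|v\|_2^2=|\mu|^2+\frac12\|B\|_F^2$. When $\|v\|_2\le1/2$, write $G_v=\mathcal N(\mu,I+B)$. By Theorem 2.2, a Gaussian within a small distance $t$ of $\mathcal N(0,I)$ equals $G_v$ for some $v$ with $\|v\|_2=O(t)$. Appendix A proves two dimension-free estimates:
$$\|g_v/\varphi-1-v\|_2=O(\|v\|_2^2)\quad\text{if }\|v\|_2\le1/2,\tag{5}$$
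$$\|v\|_2\le1.9\,\|v\|_1\quad\text{for all }v\in V.\tag{6}$$

Taking a nearest point would give the next lemma with constant 2. The gain comes from (6).

**Lemma 3.4.** *For every $y\in L_1(\varphi)$ there is $z\in V$ such that $\|v-z\|_1\le1.88\,\|v-y\|_1$ for all $v\in V$.*

*Proof.* Put $c=1.88$. By compactness it suffices to treat finitely many $v_j$. Let $r_j=\|v_j-y\|_1$, and let $z\in V$ minimize $\max_j(\|v_j-z\|_1-cr_j)$. After subtracting $z$ from $y$ and from every $v_j$, we may assume $z=0$.

Suppose the minimum is positive, and keep only the maximizing indices. They satisfy $N_j:=\|v_j\|_1>cr_j\geq 0$. A nonzero polynomial vanishes only on a null set, so the norm on $V$ is differentiable at $v_j$. Let $\sigma_j=\operatorname{sign}v_j$. Optimality gives a probability vector $\lambda$ such that $\bar\sigma=\sum_j\lambda_j\sigma_j$ satisfies
$$\mathbb E[\bar\sigma v]=0\qquad\text{for all }v\in V.$$
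Rescale so that $\sum_j\lambda_jN_j=1$. Then $\bar r:=\sum_j\lambda_jr_j<1/c$. For each $j$,
$$\bar r+r_j\ge\sum_i\lambda_i\|v_i-v_j\|_1\ge\sum_i\lambda_i\mathbb E[\sigma_i(v_i-v_j)]=1.$$
It follows that $N_j>cr_j>c-1$.

Define the functions
$$M=\sum_j\lambda_jv_j(\sigma_j-\bar\sigma),\qquad m=\sum_j\lambda_j\frac{v_j}{N_j}(\sigma_j-\bar\sigma),\qquad\omega=\frac{1-|\bar\sigma|}{1+|\bar\sigma|}.$$
Every summand is nonnegative, so $M\ge(c-1)m\ge0$. Also $\mathbb EM=\mathbb Em=1$. Since $\sum_j\lambda_j(\sigma_j-\bar\sigma)=0$,
$$M=\sum_j\lambda_j(v_j-y)(\sigma_j-\bar\sigma)\le(1+|\bar\sigma|)\sum_j\lambda_j|v_j-y|.$$
Using $2/(1+|\bar\sigma|)=1+\omega$, we obtain
$$2\bar r\ge\mathbb E[M(1+\omega)]\ge1+(c-1)\,\mathbb E[m\omega].\tag{7}$$

Let $R=(\sum_j\lambda_jv_j^2/N_j^2)^{1/2}$. By (6), $\mathbb ER\le1.9$. Cauchy–Schwarz gives $m\le R\sqrt{1-\bar\sigma^2}$. In particular, $m=0$ wherever $\omega=0$. Elsewhere $mF(\omega)\le R$, where
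$$F(\omega)=\frac{1+\omega}{2\sqrt\omega}=\frac1{\sqrt{1-\bar\sigma^2}}.$$
The function $F$ is convex and decreasing on $(0,1]$. Jensen's inequality under the density $m\varphi$ yields
$$F(\mathbb E[m\omega])\le1.9<F(0.08).$$
So $\mathbb E[m\omega]>0.08$, and (7) gives $2\bar r>1.07>2/c$. This contradicts $\bar r<1/c$. ∎

**Lemma 3.5.** *There is a universal constant $\eta_0\in(0,0.1)$ such that, for $\mathcal G_d$, the factor $2.89$ is admissible at level $\eta_0$ and the factor $3-\eta_0$ is admissible.*

*Proof.* Fix a density $Q$ and let $\eta=\mathrm{TV}(Q,\mathcal G_d)$. For a Gaussian $G$, write $r=\mathrm{TV}(Q,G)\ge\eta$. If $\eta=0$, then by (2) any $H$ within $\xi$ of $Q$ has $\mathrm{err}(Q,G,H)\le2r+\xi$.

*The case $0<\eta\le\eta_0$.* After an affine change of variables, $\mathrm{TV}(Q,\mathcal N(0,I))\le2\eta$. Apply Lemma 3.4 to $y=q/\varphi-1$. Taking $v=0$ shows $\|z\|_1\le8\eta$, so $\|z\|_2=O(\eta)$ by (6). Let $H=G_z$.

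If $r\le10\eta$, then $G=G_v$ with $\|v\|_2=O(\eta)$. By (5),
$$\mathrm{TV}(G,H)\le\tfrac12\|v-z\|_1+O(\eta^2)\le\tfrac{1.88}2\|v-y\|_1+O(\eta^2)\le1.88\,r+O(\eta^2).$$
If $r>10\eta$, the triangle inequality through $Q$ and $\mathcal N(0,I)$ gives $\mathrm{TV}(G,H)\le r+6\eta+O(\eta^2)$. For small enough $\eta_0$, both bounds are at most $1.89\,r$. Now (2) gives $\mathrm{err}(Q,G,H)\le2.89\,r$.

*The case $\eta>\eta_0$.* Choose $H$ with $\mathrm{TV}(Q,H)\le\eta+\xi$. Put $a=\min(1,h/g)$ and $b=\min(1,q/g)$. Then $ab\ge b^2-(b-a)_+$ and $g(b-a)_+\le(q-h)_+$. Since $\mathbb E_Gb=1-r$,
$$1-\mathrm{err}(Q,G,H)=\mathbb E_G[ab]\ge(1-r)^2-\eta-\xi.$$
Hence $\mathrm{err}(Q,G,H)\le3r-r^2+\xi\le(3-\eta_0)r+\xi$. ∎

#### 3.2.3 A Lower Bound

**Lemma 3.6.** *Let $d\ge2$. For either class, every admissible factor is at least $1+2/\sqrt3$.*

*Proof.* Take coplanar unit vectors $u_1,u_2,u_3$ at angles of $120^\circ$. Let $\ell_i(x)=u_i^Tx$, and let $\ell$ be the pointwise median of the three. For small $t>0$, put $G_i=\mathcal N(tu_i,I)$ and $q=\varphi(1+y)$, where $y$ is $t\ell$ truncated to $[-1,1]$. Since $y$ is odd, $q$ is a density.

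Let $a=\sqrt{2/\pi}$. We have $\sum_i|\ell_i-\ell|=\frac12\sum_{i<j}|\ell_i-\ell_j|$ and $\|\ell_i-\ell_j\|_1=\sqrt3\,a$. By symmetry, $\|\ell_i-\ell\|_1=\sqrt3\,a/2$. Using $|y-t\ell|\le t^2\ell^2$ and (5), the three distances $\mathrm{TV}(Q,G_i)$ have the common value
$$r=\tfrac{\sqrt3}4at+O(t^2).$$

Let $\kappa\le3$ be admissible, and choose $H$ with $\mathrm{err}(Q,G_i,H)\le\kappa r+t^2$ for all $i$. By (1), $\mathrm{TV}(G_i,H)=O(t)$, so $H=G_z$ with $\|z\|_2=O(t)$. Let $\mu$ be the mean of $H$. The average of $|tu_i-\mu|^2$ over $i$ is $t^2+|\mu|^2$, so some $i$ has $|tu_i-\mu|\ge t$. Taking the odd part of a function does not increase its $L_1(\varphi)$ norm. Therefore
$$\mathrm{TV}(G_i,H)\ge\tfrac12\|t\ell_i-z\|_1-O(t^2)\ge\tfrac12at-O(t^2).$$

By (1),
$$\mathrm{err}(Q,G_i,H)=\mathrm{TV}(G_i,H)+r-\int\frac{(g_i-q)_+(g_i-h)_+}{g_i}.$$
The integral is at most $4\int|\sqrt{g_i}-\sqrt q|\,|\sqrt{g_i}-\sqrt h|$. This is $O(t^2)$ by Cauchy–Schwarz, because $\int(\sqrt f-\sqrt\varphi)^2\le\|f/\varphi-1\|_2^2=O(t^2)$ for $f\in\{g_i,q,h\}$. Thus $(\kappa-1)r\ge at/2-O(t^2)$. Let $t\to0$. ∎

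## 4 Beyond Minimum Distance: Smoothed Quantile Tests

We now make admissibility usable from samples. For $\kappa\in[2,3]$ and $G,H\in\mathcal H$, define
$$w^\kappa_{G,H}=\kappa-\min(1,h/g)\in[1,3],\qquad L^\kappa_{G,H}(Q)=\int w^\kappa_{G,H}\,(g-q)_+.$$
The functional $L^\kappa_{G,H}$ is convex and nonincreasing in $q$, and it is at most $\kappa\,\mathrm{TV}(Q,G)$. By (1),
$$\mathrm{err}(Q,G,H)-\kappa\,\mathrm{TV}(Q,G)=\mathrm{TV}(G,H)-L^\kappa_{G,H}(Q).\tag{8}$$
So, to certify that $H$ is a good output, it suffices to bound $L^\kappa_{G,H}(P)$ from below.

Fix $\rho\in(0,0.1]$. Let $\mathcal U$ be the convex hull of the functions $w^\kappa_{G,H}\mathbf 1_A$, over all $\kappa\in[2,3]$, $G,H\in\mathcal H$ and $A\in\mathcal A$. With $\operatorname{clip}(t)=\min(1,t_+)$, define
$$\mathcal T=\Big\{\operatorname{clip}\Big(\frac{\nu-u}\rho\Big):\nu\in[0,3],\ u\in\mathcal U\Big\},\qquad\widetilde L^\kappa_{G,H}(P)=\sup_{\tau\in\mathcal T}\,(G-P)(w^\kappa_{G,H}\tau).$$
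Since $0\le\tau\le1$, we have $\widetilde L^\kappa_{G,H}(P)\le L^\kappa_{G,H}(P)$.

**Lemma 4.1.** *With probability at least $1-\beta$, simultaneously for all $\kappa\in[2,3]$ and $G,H\in\mathcal H$,*
$$|\widetilde L^\kappa_{G,H}(P_n)-\widetilde L^\kappa_{G,H}(P)|=O\Big(\rho^{-1}\sqrt{k/n}+\sqrt{\log(1/\beta)/n}\Big).$$

*Proof.* For each weight function $w$, the sets $\{w>t\}$ lie in $\mathcal A$, and $w\mathbf 1_A=\int_0^3\mathbf 1_{\{w>t\}\cap A}\,dt$. Hence the weights, the members of $\mathcal U$ and the constants $\nu$ are each three times a mixture of indicators from $\mathcal A_2$. By Theorem 2.4 these classes have complexity $O(\sqrt{k/n})$, and $\mathfrak R(\mathcal T)=O(\rho^{-1}\sqrt{k/n})$.

The same bound holds for the products $w\tau=((w+\tau)^2-(w-\tau)^2)/4$, because squaring is Lipschitz on $[-4,4]$. Apply part 4 of Theorem 2.4 to these products. ∎

The estimate $\widetilde L(P)$ can be much smaller than $L(P)$. The next lemma shows that the estimates are nevertheless nearly as large as the true values for some other distribution.

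**Lemma 4.2** (Surrogate density). *Let $P$ be any distribution, $\kappa\in[2,3]$, $\xi>0$, and let $J\subset\mathcal H\times\mathcal H$ be finite. There is a density $Q$ such that*
$$L^\kappa_{G,H}(Q)\le\frac{\widetilde L^\kappa_{G,H}(P)}{1-\rho}+\xi\qquad\text{for all }(G,H)\in J.$$

*Proof.* Number the pairs in $J$, and write $G_j,w_j,L_j,\widetilde L_j$ accordingly. The vectors that dominate $(L_j(Q))_j$ for some density $Q$ form a convex, upward closed subset of $\mathbb R^J$. By the separating hyperplane theorem, it suffices to prove
$$(1-\rho)\inf_Q\sum_j\lambda_jL_j(Q)\le\sum_j\lambda_j\widetilde L_j(P)\tag{9}$$
for every probability vector $\lambda$. Fix $\lambda$ and discard the indices with $\lambda_j=0$.

*The dual problem.* For $\nu\ge0$ and $x\in\mathbb R^d$, linear programming duality gives
$$\begin{aligned}\psi_x(\nu)&:=\min_{y\ge0}\Big\{\nu y+\sum_j\lambda_jw_j(x)(g_j(x)-y)_+\Big\}\\&\phantom{:}=\max\Big\{\sum_j\lambda_jf_jg_j(x):\ 0\le f_j\le w_j(x),\ \sum_j\lambda_jf_j\le\nu\Big\}.\end{aligned}$$
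The minimum is attained at $0$ or at some $g_j(x)$, so there is a minimizer that is integrable in $x$. Let $\Psi(\nu)=\int\psi_x(\nu)\,dx-\nu$.

Each $L_j$ is nonincreasing in $q$, so the infimum in (9) may be taken over all $q\ge0$ with $\int q\le1$. This constraint holds strictly at $q=0$. Lagrange duality therefore gives
$$\inf_Q\sum_j\lambda_jL_j(Q)=\max_{\nu\ge0}\Psi(\nu)=\Psi(\nu^*)$$
for some $\nu^*$. The function $\Psi$ is concave. It is nonnegative on $[0,1]$, where the choice $f_j=\nu$ is feasible. Also $\Psi(\nu)\le3-\nu$, so $\nu^*\le3$.

*The optimal tests.* The maximum defining $\psi_x(\nu)$ is a fractional knapsack problem. It is solved by filling the indices in decreasing order of $g_j(x)$. To break ties, put $A_{ij}=\{g_i\ge g_j\}$ for $i<j$ and $A_{ij}=\{g_i>g_j\}$ for $i>j$. The greedy solution is
$$f_j^\nu=w_j\int_0^1\mathbf 1[u_{j,t}\le\nu]\,dt,\qquad u_{j,t}=t\lambda_jw_j+\sum_{i\ne j}\lambda_iw_i\mathbf 1_{A_{ij}}\in\mathcal U.$$
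Since $\sum_j\lambda_jf_j^\nu\le\nu$ at every point,
$$\Psi(\nu)=\sum_j\lambda_jG_jf_j^\nu-\nu\le\sum_j\lambda_j(G_j-P)f_j^\nu.\tag{10}$$

*Smoothing.* Let $\nu=(1-\rho)\nu^*+\rho U$, with $U$ uniform on $[0,1]$. Concavity and $\Psi(U)\ge0$ give $\Psi(\nu)\ge(1-\rho)\Psi(\nu^*)$. With $\nu_1=(1-\rho)\nu^*+\rho\in[0,3]$, we have
$$\mathbb E_Uf_j^\nu=w_j\int_0^1\operatorname{clip}\Big(\frac{\nu_1-u_{j,t}}\rho\Big)dt.$$
This is a mixture of functions $w_j\tau$ with $\tau\in\mathcal T$. Hence $\mathbb E_U(G_j-P)f_j^\nu\le\widetilde L_j(P)$. Averaging (10) over $U$ proves (9). ∎

The loss from smoothing is multiplicative. This is why $\rho$ can be a constant that does not depend on $\alpha$.

## 5 Learning Gaussians Privately

### 5.1 Coarse Estimation

Following [BKSW19, AAK21], we first select from a locally small cover. The selection rule is a version of the sparse selection mechanism of [GKM20]. We include a proof because we need it for $\mathrm{OPT}$ close to $1/2$.

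**Lemma 5.1.** *Let $\varepsilon,\delta,\beta\in(0,1)$. There is an $(\varepsilon/3,\delta)$-DP algorithm $\mathrm{COARSE}$ that uses $O((k+\log(1/(\beta\delta)))/\varepsilon)$ samples and outputs $G_0\in\mathcal H$ or $\bot$. If $\mathrm{OPT}\le0.477$, then with probability at least $1-\beta/4$ it outputs a $G_0$ such that $\mathcal B(G_0,0.98)$ contains every $G\in\mathcal H$ with $\mathrm{TV}(P,G)\le0.48$.*

*Proof.* Fix a maximal $0.001$-packing $\mathcal C_0$ of $\mathcal H$, and let $\hat r(H)=\sup_{A\in\mathcal A}|H(A)-P_n(A)|$. Since $\{g>h\}\in\mathcal A$, we have $\mathrm{TV}(G,H)\le\hat r(G)+\hat r(H)$. By Lemma 2.3 there is $K=e^{O(k)}$ such that, on every dataset, at most $K$ members of $\mathcal C_0$ have $\hat r\le0.49$.

Let $\varepsilon'=\varepsilon/6$. Give each such member the weight $W_X(H)=\exp(\varepsilon'n(0.49-\hat r(H)))$, give the other members weight 0, and give $\bot$ weight $3K/\delta$. Sample an outcome in proportion to its weight, and let $Z_X$ be the total weight.

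Between neighbouring datasets, $\hat r$ changes by at most $1/n$. So a weight either changes by a factor of at most $e^{\varepsilon'}$, or moves between 0 and a value of at most $e^{\varepsilon'}$. For any set $S$ of outcomes, this gives $W_X(S)\le e^{\varepsilon'}(W_{X'}(S)+K)$. Likewise $Z_{X'}\le e^{\varepsilon'}(Z_X+K)$. Therefore
$$\frac{W_X(S)}{Z_X}\le\frac{W_X(S)+K}{Z_X+K}\le\frac{e^{\varepsilon'}W_{X'}(S)+3K}{Z_X+K}\le e^{2\varepsilon'}\frac{W_{X'}(S)}{Z_{X'}}+\delta.$$

For accuracy, $\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le0.001$ with probability at least $1-\beta/8$. On this event some member of $\mathcal C_0$ has $\hat r\le0.48$, so $\bot$ has probability at most $(3K/\delta)e^{-\varepsilon n/600}\le\beta/8$. Every other possible output $G_0$ satisfies $\mathrm{TV}(G_0,G)\le0.49+0.481<0.98$ whenever $\mathrm{TV}(P,G)\le0.48$. ∎

### 5.2 Fine Estimation

**Lemma 5.2.** *Let $\alpha,\beta,\gamma,\varepsilon,\delta\in(0,1)$. Algorithm 1 is $(\varepsilon,\delta)$-DP. If $\kappa\in[2.1,3]$ is admissible at level $2\,\mathrm{OPT}+\alpha$, then its output satisfies $\mathrm{TV}(P,\widehat H)\le(\kappa+\gamma)\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. A sufficient sample size is*
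$$n=O\left(\frac{k/\gamma^2+\log(1/\beta)}{\alpha^2}+\frac{k\log(2/\gamma)+\log(1/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\right).\tag{11}$$

> **Algorithm 1.** Set $\rho=\gamma/10$, $s=\alpha/1000$ and $\Gamma=\{3-i\rho:i\in\mathbb Z\}\cap[2,3]$.
>
> 1. Run $\mathrm{COARSE}$ to get $G_0$. If it returns $\bot$, output $\mathcal N(0,I)$.
> 2. Let $\mathcal C$ be a maximal $s$-packing, depending only on $G_0$, of
> $$\mathcal K=\bigcup_{G\in\mathcal B(G_0,0.98)}\mathcal B(G,1-\rho).$$
> 3. For $a\in\Gamma$ and $H\in\mathcal C$, let
> $$S_a(H)=\max_{G\in\mathcal C}\Big\{\mathrm{TV}(G,H)-\frac{\widetilde L^a_{G,H}(P_n)}{1-\rho}\Big\}.$$
> 4. Run the sparse vector mechanism, with privacy $\varepsilon/3$ and threshold $6s$, on the scores $\min_HS_a(H)$ in increasing order of $a$. Let $\hat\kappa$ be the value returned, or 3 if there is none.
> 5. Output $\widehat H\in\mathcal C$ with probability proportional to $\exp(-\varepsilon nS_{\hat\kappa}(\widehat H)/24)$.

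*Proof of Lemma 5.2.* **Size of the cover.** For $G\in\mathcal H$ and $t\ge s$,
$$|\mathcal C\cap\mathcal B(G,t)|\le(t/(s\rho))^{O(k)}.\tag{12}$$
For $t\le1/2$ this follows from Lemma 2.3. For larger $t$, cover $\mathcal B(G_0,0.98)$ by $\rho^{-O(k)}$ balls of radius $\rho/2$. The concentric balls of radius $1-\rho/2$ cover $\mathcal K$, so Lemma 2.3 gives $|\mathcal C|\le(s\rho)^{-O(k)}$. In particular, $\mathcal C$ is finite.

**Privacy.** The functions $w\tau$ take values in $[0,3]$, so every score has sensitivity at most $3/((1-\rho)n)\le4/n$. Steps 4 and 5 are therefore each $(\varepsilon/3,0)$-DP. Composition with Lemma 5.1 gives the claim.

**The good events.** We may assume $(\kappa+\gamma)\mathrm{OPT}+\alpha<1$, since otherwise every output is correct. Then $\mathrm{OPT}<1/2.1<0.477$. Except with probability $3\beta/4$, the following hold:

- $\mathrm{COARSE}$ succeeds;
- the deviation in Lemma 4.1 is at most $(1-\rho)s$;
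- the noise in every comparison of Step 4 is less than $s$.

Lemma 4.1 is uniform over $\mathcal H$, so it applies even though $\mathcal C$ depends on the sample. We work on these events.

The set $\mathcal K$ contains a member of $\mathcal H$ within $\mathrm{OPT}+s$ of $P$. Hence some $G^*\in\mathcal C$ has
$$\eta:=\mathrm{TV}(P,G^*)\le\mathrm{OPT}+2s\le0.48,$$
and so $G^*\in\mathcal B(G_0,0.98)$. Let $\kappa'$ be the least element of $\Gamma$ with $\kappa'\ge\kappa$. Since $\kappa'\le\min\{3,\kappa+\rho\}$,
$$\kappa'/(1-\rho)\le\kappa+\gamma/2.\tag{13}$$

**Some candidate has a small score.** Apply Lemma 4.2 with factor $\kappa'$, $J=\mathcal C\times\mathcal C$ and $\xi=s$ to get a density $Q$. The pair $(G^*,G^*)$ has constant weight $\kappa'-1\ge1$, and $\widetilde L\le L$. Therefore
$$\mathrm{TV}(Q,G^*)\le\eta/(1-\rho)+s\le2\,\mathrm{OPT}+\alpha.$$
By admissibility, some $H^\circ\in\mathcal H$ satisfies $\mathrm{err}(Q,G,H^\circ)\le\kappa'\,\mathrm{TV}(Q,G)+s$ for all $G$. Taking $G=G^*$ and using (1) and (13),
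$$\mathrm{TV}(G^*,H^\circ)\le(\kappa+\gamma/2)\mathrm{OPT}+11s\le(1-\rho)\big((\kappa+\gamma)\mathrm{OPT}+\alpha\big)<1-\rho.$$
So $H^\circ\in\mathcal K$, and some $H'\in\mathcal C$ is within $s$ of it. By (3) and (8),
$$\mathrm{TV}(G,H')-L^{\kappa'}_{G,H'}(Q)\le3s\qquad\text{for all }G\in\mathcal C.$$
Replacing $L(Q)$ by $\widetilde L(P)/(1-\rho)$ costs at most $s$, and replacing $P$ by $P_n$ costs at most another $s$. Thus $S_{\kappa'}(H')\le5s$. Step 4 therefore returns $\hat\kappa\le\kappa'$ with
$$\min_HS_{\hat\kappa}(H)\le7s.\tag{14}$$

**Inaccurate candidates have large scores.** Let $H\in\mathcal C$ and $L=L^{\hat\kappa}_{G^*,H}(P)\le\hat\kappa\eta$. By (8), (2) and (13),
$$\begin{aligned}S_{\hat\kappa}(H)&\ge\big(\mathrm{TV}(G^*,H)-L\big)-\frac\rho{1-\rho}L-s\\&\ge\mathrm{TV}(P,H)-\frac{\hat\kappa\eta}{1-\rho}-s\ \ge\ e(H)-s,\end{aligned}\tag{15}$$
where $e(H)=\mathrm{TV}(P,H)-(\kappa+\gamma/2)\eta$.

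**Summing over shells.** Suppose $H$ violates the claimed guarantee, and let $i=\lfloor e(H)/s\rfloor$. Since $\mathrm{OPT}\ge\eta-2s$, we have $i\ge\gamma\eta/(2s)+991$. In particular $\eta\le2is/\gamma$, and
$$\mathrm{TV}(G^*,H)\le\eta+\mathrm{TV}(P,H)\le4.5\,\eta+(i+1)s\le11is/\gamma.$$
By (12), at most $(i/\gamma)^{C_0k}\le(2/\gamma)^{C_0ki}$ such candidates share a given value of $i$, where $C_0$ is universal. By (14) and (15), the score of each exceeds the minimum by at least $(i-8)s\ge is/2$. So Step 5 fails with probability at most
$$\sum_{i\ge1}\exp\Big(i\big(C_0k\log(2/\gamma)-\varepsilon ns/48\big)\Big)\le\sum_{i\ge1}(\beta/8)^i\le\beta/4,$$
provided the constant in (11) is large enough. ∎

### 5.3 The Main Theorems

**Theorem 5.3.** *Let $d\ge2$ and $\alpha,\beta,\gamma,\varepsilon,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP proper $(\kappa_d+\gamma)$-agnostic learner for $\mathcal G_d$ with sample complexity*
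$$O\left(\frac{d^2/\gamma^2+\log(1/\beta)}{\alpha^2}+\frac{d^2\log(2/\gamma)+\log(1/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\right).$$
*With the universal constant $\eta_0$ of Lemma 3.5, we have $1+2/\sqrt3\le\kappa_d\le3-\eta_0$. If $\gamma\le0.01$ and $\mathrm{OPT}\le\eta_0/3$, the same learner has error at most $2.9\,\mathrm{OPT}+\alpha$ with probability at least $1-\beta$.*

*Proof.* Lemmas 3.5 and 5.2 give $\kappa_d\le3-\eta_0$. A learner with a factor below $1+2/\sqrt3$ would also be a learner for some factor in $(2,1+2/\sqrt3)$. Lemmas 3.2 and 3.6 rule this out, so $\kappa_d\ge1+2/\sqrt3>2.1$.

By Lemma 3.2, every $\kappa>\kappa_d$ is admissible, and hence so is $\kappa_d$. Run Algorithm 1 with accuracy $\min\{\alpha,\eta_0/3\}$ and apply Lemma 5.2 with $\kappa=\kappa_d$. For the last claim, apply that lemma with $\kappa=2.89$, which is admissible at level $\eta_0$. ∎

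The same proof, with Lemma 3.3 in place of Lemma 3.5, handles known covariance.

**Theorem 5.4.** *For $d\ge2$, we have $1+2/\sqrt3\le\kappa(\mathcal G_d^L)\le2.6$. For all $\alpha,\beta,\gamma,\varepsilon,\delta\in(0,1)$, Algorithm 1 is an $(\varepsilon,\delta)$-DP proper $(\kappa(\mathcal G_d^L)+\gamma)$-agnostic learner for $\mathcal G_d^L$. Its sample complexity is (11) with $k=d$.*

**Remark 5.5.** The infimum defining $\kappa_d$ is attained by a private learner. Setting both $\gamma$ and the accuracy to $\alpha/2$ gives error $\kappa_d\,\mathrm{OPT}+\alpha$. For constant $\beta$, this uses $O(d^2/\alpha^4+d^2\log(2/\alpha)/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon)$ samples.

**Remark 5.6.** For $d=1$, the same proofs give all the upper bounds with $\max\{\kappa(\mathcal H),2.1\}$ in place of $\kappa(\mathcal H)$.

## 6 Conclusion

Any approximation factor that a proper learner can achieve for multivariate Gaussians can be achieved privately, up to an arbitrarily small constant, with the sample complexity of the realizable problem. Two questions remain open. The first is the value of $\kappa_d$: our bounds leave a gap, and the constant $\eta_0$ is small. The second is whether the factor $\kappa_d$ itself can be reached with $d^2/\alpha^2$ in place of $d^2/\alpha^4$ in Remark 5.5.

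## A Useful Inequalities

**Proof of (5).** Let $t=\|v\|_2\le1/2$, so that $\|B\|_F\le1/\sqrt2$. Gaussian integration gives
$$\int\frac{g_v^2}\varphi=\det(I-B^2)^{-1/2}\exp\big(\mu^T(I-B)^{-1}\mu\big)=1+t^2+\mu^TB\mu+O(t^4),$$
and $\int vg_v=t^2+\frac12\mu^TB\mu$. Hence
$$\|g_v/\varphi-1-v\|_2^2=\int\frac{g_v^2}\varphi-1-2\int vg_v+t^2=O(t^4).\qquad∎$$

**Proof of (6).** We use the characteristic function method familiar from Khintchine inequalities. After rotating and scaling, $v=\sum_i(a_i(x_i^2-1)+b_ix_i)$ with $\|v\|_2^2=\sum_i(2a_i^2+b_i^2)=1$. Its characteristic function $\chi$ satisfies
$$|\chi(t)|^{-4}=\prod_i(1+4a_i^2t^2)\exp\Big(\frac{2b_i^2t^2}{1+4a_i^2t^2}\Big)\ge\prod_i(1+4a_i^2t^2+2b_i^2t^2)\ge1+2t^2.$$
Therefore
$$\|v\|_1=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\chi(t)}{t^2}\,dt\ge\frac2\pi\int_0^\infty\frac{1-(1+2t^2)^{-1/4}}{t^2}\,dt.$$
Integrating by parts, the right side equals
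$$\frac2\pi\int_0^\infty(1+2t^2)^{-5/4}\,dt=\frac{\mathrm{Beta}(1/2,3/4)}{\sqrt2\,\pi}=0.539\ldots>\frac1{1.9}.\qquad∎$$

## B Omitted Proof from Section 2

**Proof of Lemma 2.3.** By an affine change of variables, which is a translation in the case of $\mathcal G_d^L$, assume $G=\mathcal N(0,I)$. Let $H=\mathcal N(\mu,\Sigma)\in\mathcal B(G,t)$, and let $\lambda_i$ be the eigenvalues of $\Sigma$. Then
$$\zeta\le\int\min(g,h)\le\int\sqrt{gh}=\exp\Big(-\tfrac14\mu^T(I+\Sigma)^{-1}\mu\Big)\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)^{-1/4}.$$
This gives $\lambda_i,\lambda_i^{-1}\le4\zeta^{-4}$ and $\sum_i(\lambda_i-1)^2/(4\lambda_i)\le\zeta^{-4}$. Consequently $\|\Sigma-I\|_F^2\le16\zeta^{-8}$ and $|\mu|^2\le4(1+4\zeta^{-4})\log(1/\zeta)$.

So, for any two members of the ball, the quantity $\Delta$ of Theorem 2.2 is at most $\zeta^{-O(1)}$. It is also within a factor $\zeta^{-O(1)}$ of the Euclidean distance between their parameter vectors in $\mathbb R^k$. Since $\mathrm{TV}=\Theta(\min\{1,\Delta\})$, their total variation distance is within a factor $\zeta^{-O(1)}$ of that Euclidean distance as well.

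An $s$-packing of $\mathcal B(G,t)$ thus gives an $s\zeta^{O(1)}$-separated subset of a Euclidean ball of radius $t\zeta^{-O(1)}$ in $\mathbb R^k$. Comparing volumes bounds its size by $(t/(s\zeta))^{O(k)}$. ∎
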